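# A Short Proof of the Closed-Form Dual Solution for Insuring Critical Paths

Claude

*Autonomous unpublished manuscript*

In this paper, we revisit the main result of Shen, Smith, and Ahmed (2010) on insuring the tasks of a project against delay. For a binary insurance decision and a nondecreasing, piecewise-linear, lower semicontinuous lateness penalty, their result recovers an optimal dual solution of a reformulated Benders subproblem from one critical path. The original proof verifies the dual constraints case by case and then checks complementary slackness. We obtain the result from one chain of four inequalities in the original variables. The chain has the same form on every segment of the penalty, and the weights that justify its four steps are the stated dual values. The proof is self-contained and uses only weak duality. One further identity gives the alternative dual solutions of the same paper.

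*Key words*: project management; Benders decomposition; disjunctive programming; reformulation-linearization technique

## 1. Introduction

In this paper, we examine the cut-generation step for the stochastic task insurance problem of Shen et al. (2010). A project is an acyclic network whose arcs are tasks with random durations. Before the durations are known, a manager may pay to insure some tasks, which shortens them. A penalty is then charged according to the length of a longest, or critical, path. When this penalty is nonconvex, the usual subgradient cuts can be invalid.

For piecewise-linear penalties, Shen et al. convexify each scenario subproblem by the reformulation-linearization technique (RLT) of Sherali et al. (1998) and apply the decomposition of Benders (1962). The resulting linear program holds a copy of the network for every segment of the penalty. Their main result, Proposition 1, makes it unnecessary to solve this program, because it lists an optimal value for every dual variable. The proof in their Appendix B is the only earlier one known to us.

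The principle behind our proof comes from disjunctive programming. Balas (1975, 1998) derives an inequality for a union of polyhedra by combining the constraints of each polyhedron separately, and describes the convex hull through homogeneous copies of those constraints. Hooker and Ottosson (2003) treat a Benders dual solution as a proof of a bound. Closest to our setting, Sherali and Smith (2009) solve RLT subproblems through smaller linear programs in the original variables. Shen et al. themselves interpret their coefficients as slopes of lines lying below the penalty (see their Figure 1 and §3.2), and their cut for convex penalties rests on the path bound that we use. Our contribution is to assemble these ideas into a proof that accounts for every dual variable.

Related arguments appear in other Benders algorithms. Pearce and Forbes (2017) construct dual solutions from shortest paths and establish optimality by matching objective values, as we do. Juvigny et al. (2026) derive logic-based cuts from critical paths, and Fang et al. (2026) select cuts by imposing validity on each term of a disjunction. These works concern different subproblems, and none of the results cited above is needed in our proofs.

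We make two contributions. First, we give a short proof of Proposition 1 of Shen et al. under their hypotheses, allowing jumps in the penalty and completion times at breakpoints. (One index range is misprinted in their statement. We use the range from their proof; see Remark 1.) Second, we show that the same argument yields their Proposition 2, as well as the validity of their cuts for general nondecreasing penalties and for chance constraints.

We set up the subproblem in §2 and state the results in §3. In §4, we compare the two proofs, and §5 concludes. Appendix A contains the entire proof of the main result.

## 2. Problem Statement

Cuts are generated one scenario at a time, so we fix a scenario and omit its index. Let $G(\mathcal N,\mathcal A)$ be an acyclic network on $\mathcal N=\{0,\dots,n\}$, in which every node lies on a path from $0$ to $n$. Arc $(i,j)$ has duration $d_{ij}$ when uninsured and $g_{ij}\in[0,d_{ij}]$ when insured. Put $\delta_{ij}=d_{ij}-g_{ij}\ge 0$. For $x\in[0,1]^{\mathcal A}$, let $\psi(x)$ be the length of a longest path from $0$ to $n$ under the durations $d_{ij}-\delta_{ij}x_{ij}$.

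Let $\tau_1<\dots<\tau_{K+1}$ be breakpoints such that $(\tau_1,\tau_{K+1}]$ contains all values of $\psi$. The penalty $\Theta$ is nondecreasing and satisfies

$$\Theta(t)=\ell_k(t):=m_kt+b_k\qquad \forall\, t\in(\tau_k,\tau_{k+1}],\ k=1,\dots,K.$$

In particular, $m_k\ge0$ and $\Theta$ is lower semicontinuous.

Given $\hat x\in\{0,1\}^{\mathcal A}$, the subproblem of Shen et al. is the following linear program. The indices range over all $k=1,\dots,K$ and $(i,j)\in\mathcal A$.

**SP-LS$(\hat x)$-RLT:**

$$\begin{aligned}
\min\quad&\sum_k f_k &&\text{Duals}\\
\text{subject to:}\quad& f_k-m_kv_{nk}-b_kz_k\ge0 &&A_k\\
&v_{nk}-\tau_kz_k\ge0&&B_k^+\\
&\tau_{k+1}z_k-v_{nk}\ge0&&B_k^-\\
&v_{jk}-v_{ik}-d_{ij}z_k+\delta_{ij}w_{ijk}\ge0\qquad&&C_{ijk}\\
&-\sum_k w_{ijk}=-\hat x_{ij}&&D_{ij}\\
&z_k-w_{ijk}\ge0&&E_{ijk}\\
&\sum_k z_k=1&&F\\
&w_{ijk}\ge0,\quad z_k\ge0.
\end{aligned}$$

Here $v_{0k}$ is the constant $0$, and the $f$ variables and remaining $v$ variables are free. Variable $z_k$ selects segment $k$. The variables $f_k$, $v_{ik}$, and $w_{ijk}$ are that segment's copies of the penalty $f$, the time $u_i$ at which node $i$ is reached, and the decision $x_{ij}$.

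## 3. Dual Solutions for the Nonconvex Penalty Case

We state the dual solutions in §3.1, and apply the same reasoning to other penalties in §3.2.

### 3.1. Piecewise-Linear Penalty Function

Let $\hat{\mathcal A}$ be the arc set of one critical path under $\hat x$, and let $\widehat X^b=\{(i,j)\in\hat{\mathcal A}:\hat x_{ij}=b\}$ for $b=0,1$. Write

$$\hat u=\psi(\hat x)=\sum_{(i,j)\in\hat{\mathcal A}}(d_{ij}-\delta_{ij}\hat x_{ij}),\qquad \hat f=\Theta(\hat u),\tag{1}$$

and let $k'$ be the index with $\hat u\in(\tau_{k'},\tau_{k'+1}]$. The secants from $(\hat u,\hat f)$ to the two ends of segment $k$ have slopes

$$\rho_k^L=\frac{\ell_k(\tau_k)-\hat f}{\tau_k-\hat u},\qquad \rho_k^R=\frac{\ell_k(\tau_{k+1})-\hat f}{\tau_{k+1}-\hat u}.$$

When $\hat u=\tau_{k'+1}$, take $\rho^R_{k'}=m_{k'}$ and, if $k'<K$, $\rho^L_{k'+1}=\infty$. Finally, define

$$q_k=\begin{cases}\max\{\rho_k^L,\rho_k^R,m_{k'}\}& k\le k',\\ \min\{\rho_k^L,\rho_k^R,m_{k'}\}& k>k'.\end{cases}\tag{2}$$

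**Proposition 1** (Shen et al. 2010, Proposition 1). *Problem* SP-LS$(\hat x)$-RLT *has optimal value $\hat f$, and the following values, for $k=1,\dots,K$, solve its dual:*

- $A_k=1$.
- $B_k^+=\max\{m_k-q_k,0\}$ and $B_k^-=\max\{q_k-m_k,0\}$.
- $C_{ijk}=q_k$ on $\hat{\mathcal A}$, and $C_{ijk}=0$ on all other arcs.
- $D_{ij}=\min_{l\ge k'}\delta_{ij}q_l$ on $\widehat X^1$, $D_{ij}=\max_{l\le k'}\delta_{ij}q_l$ on $\widehat X^0$, and $D_{ij}=0$ on all other arcs.
- $E_{ijk}=\delta_{ij}q_k-D_{ij}$ on $\widehat X^1$, and $E_{ijk}=0$ on all other arcs.
- $F=\hat f+\sum_{(i,j)\in\widehat X^1}D_{ij}$.

**Proof.** See Appendix A. □

With $\eta$ denoting the master problem's estimate of the penalty, the associated Benders cut is $\eta\ge L(x)$, where

$$L(x):=F-\sum_{(i,j)\in\mathcal A}D_{ij}x_{ij}=\hat f+\sum_{(i,j)\in\hat{\mathcal A}}D_{ij}(\hat x_{ij}-x_{ij}).\tag{3}$$

The idea of the proof is to derive this cut directly for a schedule whose completion time $u_n$ lies in segment $k$:

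$$f\ \overset{A}{\ge}\ \ell_k(u_n)\ \overset{B}{\ge}\ \hat f+q_k(u_n-\hat u)\ \overset{C}{\ge}\ \hat f+q_k\sum_{(i,j)\in\hat{\mathcal A}}\delta_{ij}(\hat x_{ij}-x_{ij})\ \overset{E}{\ge}\ L(x).\tag{4}$$

Step $A$ charges the penalty of the segment. Step $B$ passes to a line through $(\hat u,\hat f)$ that lies below the segment. Step $C$ says that the project lasts at least as long as the path $\hat{\mathcal A}$. Step $E$ uses $0\le x\le1$ to replace $q_k$ by the smallest slope on insured arcs and the largest slope on uninsured arcs. The weights used in each step are the dual values of the same name.

**Remark 1.** Shen et al. leave the zero values of $D$ and $E$ off the path implicit. Also, their statement takes the maximum defining $D_{ij}$ over $l\le k'-1$, whereas their proof takes it over $l\le k'$. The two agree when $k'\ge2$, since $q_l\ge q_{k'}$ for $l<k'$. When $k'=1$, the printed range is empty, and the maximum cannot be read as zero. For a single arc with $d=2$, $g=1$, $\hat x=0$, and $\Theta(t)=t$ on $(0,2]$, that reading gives the cut $\eta\ge2$, although insuring the arc lowers the penalty to $1$.

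**Example 1.** Take two arcs in series, each with $d=4$ and $g=2$, and let $(\hat x_{01},\hat x_{12})=(1,0)$. Let $\Theta(t)$ equal $0$ on $(3,5]$, $t-3$ on $(5,7]$, and $4$ on $(7,8]$. Then $(\hat u,\hat f)=(6,3)$, $(q_1,q_2,q_3)=(3,1,\tfrac12)$, and $L(x)=4-x_{01}-6x_{12}$. On the first segment, the four gaps in (4) add up to

$$f-L(x)=f+3(5-u_2)+3(u_2-8+2x_{01}+2x_{12})+5(1-x_{01}).$$

The weights $1,3,3,5$ are $A_1$, $B_1^-$, the common value of $C_{ij1}$, and $E_{011}$.

To the right of segment $k'$, one can instead use only the monotonicity of $\Theta$. This gives a second family of dual solutions.

**Proposition 2.** *Suppose that $k'<K$, and put $\Delta=\ell_{k'+1}(\tau_{k'+1})-\hat f$. The solution in Proposition 1 remains dual optimal after the following changes:*

- On $\widehat X^1$, choose any values with $0\le D_{ij}\le\delta_{ij}m_{k'}$ and $\sum_{(i,j)\in\widehat X^1}D_{ij}\le\Delta$. Recompute $F$, and $E_{ijk}$ for $k\le k'$, from these values.
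- For $k>k'$, set $B_k^+=m_k$, $B_k^-=0$, and $C_{ijk}=E_{ijk}=0$ on all arcs.

**Proof.** See Appendix B. □

Proposition 2 of Shen et al. is the case in which the arcs of $\widehat X^1$ are taken in some order and each $D_{ij}$ is made as large as these bounds allow. Their scaled cut (19) is another admissible choice.

### 3.2. General Penalty Functions and Chance Constraints

Now let $\Theta$ be any nondecreasing penalty. Suppose that there are finite slopes $q^L\ge q^R\ge0$ such that $\Theta(t)\ge\hat f+q^L(t-\hat u)$ for $t\le\hat u$, and $\Theta(t)\ge\hat f+q^R(t-\hat u)$ for $t\ge\hat u$. Given $x\in[0,1]^{\mathcal A}$, let $q$ be a slope that applies at $t=\psi(x)$. Since $\psi(x)$ is at least the length of $\hat{\mathcal A}$ under $x$,

$$\begin{aligned}\Theta(\psi(x))&\ge\hat f+q(\psi(x)-\hat u)\ge\hat f+q\sum_{(i,j)\in\hat{\mathcal A}}\delta_{ij}(\hat x_{ij}-x_{ij})\\&\ge\hat f+q^R\sum_{(i,j)\in\widehat X^1}\delta_{ij}(1-x_{ij})-q^L\sum_{(i,j)\in\widehat X^0}\delta_{ij}x_{ij}.\end{aligned}\tag{5}$$

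This is the two-slope cut in §3.2 of Shen et al.

For a chance constraint with deadline $\mathcal T<\hat u$, let $\Theta$ be the indicator of $t>\mathcal T$. We may take $q^L=1/(\hat u-\mathcal T)$ and $q^R=0$, so that (5) gives

$$\eta\ge1-\sum_{(i,j)\in\widehat X^0}\frac{\delta_{ij}}{\hat u-\mathcal T}\,x_{ij},$$

which is their cut (37). Its validity therefore does not depend on the separate linear program of their Proposition 3, whose dual we do not study.

## 4. Comparison with the Original Proof

Table 1 matches each part of the original proof with its replacement. Equation numbers in the middle column are those of Shen et al.

**Table 1. The Two Proofs of Proposition 1**

| Task | Shen et al. (2010), Appendix B | Appendix A below |
|---|---|---|
| Dual constraints | Six families, (B1)–(B6), are derived and then verified | The four gaps in (4) are added |
| Signs involving $D$ and $E$ | Four cases, by arc type and segment position | $D_{ij}$ is the least or greatest of the numbers $\delta_{ij}q_k$ |
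| Constraint for $z_k$ | Rewritten through (B7)–(B10), then split by the sign of $q_k-m_k$ and by position into five cases | The sign of one product, $(\rho-q_k)(t-\hat u)$, and monotonicity at $t=\hat u$ |
| Optimality | Complementary slackness for seven constraint families | One feasible point of value $L(\hat x)=\hat f$ |

The main saving comes from separating the penalty from the network. The dual constraint for $z_k$ mixes breakpoints, intercepts, durations, and insurance multipliers, and the original proof must untangle them by substitution. In (4), step $B$ concerns only a function of one variable, step $C$ only a path, and step $E$ only one arc at a time. The distinctions built into the formulas are therefore handled separately, and they do not produce nested cases.

## 5. Conclusion

In this paper, we show that the dual solution of Shen et al. records a four-step derivation of its own Benders cut. Writing out that derivation proves dual feasibility, and the current schedule proves optimality. No convex hull property of RLT is needed. The exactness of the subproblem at binary $\hat x$ comes out of the proof. The network enters mainly through a lower bound on completion time that is affine in $x$ and tight at $\hat x$, so a natural next step is to apply the argument to other recourse problems that supply such bounds.

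## Appendix A. Proof of Proposition 1

**Proof.** *Signs.* The secant slopes are nonnegative because $\Theta$ is nondecreasing, and $\rho^L_{k'}=\rho^R_{k'}=m_{k'}$. Hence (2) gives

$$q_k\ge q_{k'}=m_{k'}\ge q_l\ge0\qquad\text{for } k\le k'\le l.$$

Thus $D_{ij}$ is the least of $\delta_{ij}q_1,\dots,\delta_{ij}q_K$ on $\widehat X^1$, and the greatest of them on $\widehat X^0$. In particular, all of $A$, $B^\pm$, $C$, and $E$ are nonnegative.

Next, define the affine function

$$h_k(t)=\ell_k(t)-\hat f-q_k(t-\hat u).$$

At an endpoint $t\ne\hat u$ of $[\tau_k,\tau_{k+1}]$, with secant slope $\rho$, we have $h_k(t)=(\rho-q_k)(t-\hat u)\ge0$. Indeed, by (2), both factors are nonpositive if $k<k'$, both are nonnegative if $k>k'$, and the first is zero if $k=k'$. At an endpoint $t=\hat u$, the value $h_k(t)$ is either zero or the upward jump of $\Theta$ at $\hat u$. Therefore

$$\gamma_k:=\min\{h_k(\tau_k),h_k(\tau_{k+1})\}\ge0.$$

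*Feasibility.* Given these signs, dual feasibility means that the objective, minus the weighted sum of the constraints' left-hand sides, is a nonnegative combination of the $z$ and $w$ variables. This difference splits into one linear form for each $k$, whose coefficients can be read off at $z_k=1$. So fix $k$, set $z_k=1$, and write $f,u_i,x_{ij}$ for $f_k,v_{ik},w_{ijk}$, with $u_0=0$. By (3), the objective minus the weighted $D$ and $F$ terms is then $f-L(x)$. This is the telescoping sum of the left-hand sides of four identities:

$$f-\ell_k(u_n)=A_k(f-m_ku_n-b_k),\tag{A1}$$

$$\ell_k(u_n)-\hat f-q_k(u_n-\hat u)=B_k^+(u_n-\tau_k)+B_k^-(\tau_{k+1}-u_n)+\gamma_k,\tag{A2}$$

$$q_k(u_n-\hat u)-q_k\sum_{\hat{\mathcal A}}\delta_{ij}(\hat x_{ij}-x_{ij})=\sum_{\mathcal A}C_{ijk}(u_j-u_i-d_{ij}+\delta_{ij}x_{ij}),\tag{A3}$$

$$\sum_{\hat{\mathcal A}}(\delta_{ij}q_k-D_{ij})(\hat x_{ij}-x_{ij})=\sum_{\mathcal A}E_{ijk}(1-x_{ij})+\sum_{\widehat X^0}(D_{ij}-\delta_{ij}q_k)x_{ij}.\tag{A4}$$

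Identities (A1) and (A4) restate the definitions of $A$ and $E$. Identity (A2) expands $h_k$, whose slope is $m_k-q_k$, about the endpoint where it is smaller. Identity (A3) follows by summing along the path and using (1).

The right-hand sides consist of the weighted $A$, $B^\pm$, $C$, and $E$ terms, plus the remainder

$$\gamma_k+\sum_{\widehat X^0}(D_{ij}-\delta_{ij}q_k)x_{ij}.$$

Its constant term, which is the coefficient of $z_k$, and its other coefficients were shown above to be nonnegative. The solution is therefore dual feasible.

*Optimality.* The dual objective value is $L(\hat x)=\hat f$. For the primal, set $z_{k'}=1$, $f_{k'}=\hat f$, and $w_{ijk'}=\hat x_{ij}$, let $v_{ik'}$ be the length of a longest path from $0$ to $i$ under $\hat x$, and set all other variables to zero. This point is feasible and also has value $\hat f$. By weak duality, both solutions are optimal. □

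## Appendix B. Proof of Proposition 2

**Proof.** We keep the notation of Appendix A. For $k\le k'$, the new $E_{ijk}$ are nonnegative because $\delta_{ij}q_k\ge\delta_{ij}m_{k'}\ge D_{ij}$ on $\widehat X^1$. Identities (A1)–(A4) still hold, with the same remainder. For $k>k'$, we replace them by

$$f-L(x)=A_k(f-m_ku_n-b_k)+B_k^+(u_n-\tau_k)+\bigl(\ell_k(\tau_k)-F\bigr)+\sum_{\mathcal A}D_{ij}x_{ij}.$$

The last two terms form the remainder. Every $D_{ij}$ is nonnegative, and monotonicity gives $F\le\hat f+\Delta=\ell_{k'+1}(\tau_{k'+1})\le\ell_k(\tau_k)$. The solution is thus dual feasible. Its value is again $L(\hat x)=\hat f$, so it is optimal. □

## References

Balas, E. 1975. Disjunctive programming: Cutting planes from logical conditions. O. L. Mangasarian et al., eds. *Nonlinear Programming 2*. Academic Press, London, 279–312.

Balas, E. 1998. Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Appl. Math.* **89**(1–3) 3–44.

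Benders, J. F. 1962. Partitioning procedures for solving mixed-variables programming problems. *Numerische Mathematik* **4**(1) 238–252.

Fang, K., G. Byeon, H. Yang. 2026. Integral-valid cuts for Benders decomposition via Hamming disjunctions. Preprint, arXiv:2612.38359.

Hooker, J. N., G. Ottosson. 2003. Logic-based Benders decomposition. *Math. Programming* **96**(1) 33–60.

Juvigny, C., A. Novák, J. Mandík, Z. Hanzálek. 2026. Resource-constrained project scheduling with time-of-use energy tariffs and machine states: A logic-based Benders decomposition approach. Preprint, arXiv:2601.06542.

Pearce, R. H., M. Forbes. 2017. Disaggregated Benders decomposition and lazy constraints for solving the budget-constrained dynamic uncapacitated facility location and network design problem. Preprint, arXiv:1703.06581.

Shen, S., J. C. Smith, S. Ahmed. 2010. Expectation and chance-constrained models and algorithms for insuring critical paths. *Management Sci.* **56**(10) 1794–1814.

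Sherali, H. D., J. C. Smith. 2009. Two-stage stochastic hierarchical multiple risk problems: Models and algorithms. *Math. Programming* **120**(2) 403–427.

Sherali, H. D., W. P. Adams, P. J. Driscoll. 1998. Exploiting special structures in constructing a hierarchy of relaxations for 0-1 mixed integer problems. *Oper. Res.* **46**(3) 396–405.
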